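# Faber–Schauder approximation of diffusion bridges with non-conservative drift

Claude

*Autonomous unpublished manuscript*

### Abstract

A diffusion bridge can be sampled by truncating its Faber–Schauder expansion and running the Zig-Zag sampler on the retained coefficients. Bierkens, Grazzi, van der Meulen and Schauer proved, without a rate, that the truncated measure converges when the drift is a gradient. They left general drifts open. We prove convergence in total variation, in every dimension, for a class of $C^1$ drifts that contains theirs, all Lipschitz drifts and the Lorenz systems. A cubic drift shows that the growth exponent in our hypothesis is sharp, and that their hypotheses do not suffice without the gradient structure. If the Jacobian of the drift grows at most exponentially, the error at mesh size $h$, divided by $\sqrt h$, tends to an explicit constant determined by the curl. When the curl is non-zero, no other basis achieves a better order. Nevertheless, a rotation of the Brownian fill-in gives order $h$ for $C^3$ drifts.

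***Keywords:*** *diffusion bridge, Faber–Schauder basis, non-conservative drift, Lévy area, total variation, Zig-Zag sampler*

## 1 Introduction

Many stochastic models in the sciences take the form
$$dX_t=b(X_t)\,dt+dW_t,\qquad X_0=u,\tag{1}$$
with $W$ a Brownian motion in $\mathbb R^d$. The law of the solution on $[0,T]$ given $X_T=v$ is called a *diffusion bridge*. Data augmentation schemes need samples from this law to estimate $b$ from discrete observations (Roberts and Stramer 2001).

Bierkens, Grazzi, van der Meulen and Schauer (2021), cited below as BGMS, apply the Zig-Zag sampler to the Faber–Schauder coefficients of the path up to a level $N$. Their Theorem 3.5 states that the resulting measure converges weakly to the bridge. It assumes that $d=1$, that $b\in C^1$, that $b^2+b'$ is bounded below, and that the Girsanov exponential is a martingale. The proof in fact gives convergence in total variation, with no rate, and it extends to *conservative* drifts, that is, gradients. Their Section 7 asks for convergence results without this restriction.

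The closest quantitative result we know is due to Voss (2012, Corollary 3.6). He obtains an error of the order of the mesh size for scalar path measures whose potential is bounded below and has a bounded second derivative. Dobson and Bierkens (2023) study finite-dimensional approximations of piecewise deterministic samplers for Fréchet differentiable log-densities. Neither setting allows a stochastic integral in the density. Polygonal approximation of stochastic integrals goes back to Wong and Zakai (1965), and polygonal path integrals are known to converge on compact manifolds (Andersson and Driver 1999; Bär and Pfäffle 2008), where growth of the coefficients plays no role. Non-conservative bridges can also be simulated by guided proposals (Schauer et al. 2017) and, for bounded coefficients with bounded derivatives, exactly (Blanchet et al. 2026). Those methods do not use a truncated expansion.

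### 1.1 Approach

Let $Db$ be the Jacobian matrix of $b$, and put
$$V=\tfrac12\big(|b|^2+\operatorname{div}b\big),\qquad J=\tfrac12\big(Db-Db^\top\big).$$
The drift is conservative exactly when $J\equiv0$. With $X^N$ the truncated path, we compare
$$Z=\exp\Big(\int_0^T b(X_t)\cdot dX_t-\frac12\int_0^T|b(X_t)|^2dt\Big),\qquad Z^N=\exp\int_0^T\big(b(X^N_t)\cdot\dot X^N_t-V(X^N_t)\big)dt.\tag{2}$$
For conservative drifts, $Z^N$ is the density used by BGMS. The line integral is then fixed by the endpoints, and dominated convergence applies. In general $Z^N$ is unbounded and may fail to be integrable. We bound it in terms of the conditional expectation of $Z$ by Jensen's inequality, and treat polygons of very large action by a volume estimate. This use of Jensen's inequality comes from the partial averaging method (Doll et al. 1985; Predescu 2003).

To obtain the rate, we show that $\log Z-\log Z^N$ is, to leading order, a weighted sum of the Lévy areas between the path and its chords. These areas are the classical obstruction in the strong approximation of stochastic differential equations (Clark and Cameron 1980).

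### 1.2 Contributions of the paper

Write $\mathbb P$ for the bridge, $\mathbb P_N$ for the truncated measure and $h=2^{-N-1}T$ for the mesh size.

(a) We prove that $\mathbb P_N\to\mathbb P$ in total variation without the gradient structure and without the martingale hypothesis (Theorem 3.3). The growth exponent in our assumption cannot be increased (Example 3.7).

(b) For $C^1$ drifts in this class whose Jacobian grows at most exponentially, the same theorem gives
$$\|\mathbb P_N-\mathbb P\|_{TV}=\frac{\sqrt h}{2\sqrt\pi}\,\mathbb E_{\mathbb P}\Big[\Big(\int_0^T|J(X_t)|^2dt\Big)^{1/2}\Big]+o(\sqrt h).$$

(c) If $J\not\equiv0$, every approximation that reweights $m$ linear functionals of the Brownian bridge has error at least of order $m^{-1/2}$. The Faber–Schauder basis is therefore order-optimal (Theorem 5.1).

(d) An explicit rotation of the fill-in gives error $O(h)$ for $C^3$ drifts, with no change to the target of the sampler (Theorem 5.2).

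(e) For bounded drifts with three bounded derivatives, we bound the relative entropy linearly in $T$ (Theorem 6.2).

### 1.3 Outline

Section 2 fixes notation. Section 3 states the main theorem and proves convergence, and Section 4 proves the rate. Section 5 considers other bases and the rotated fill-in. Section 6 treats measurable drifts and long horizons. Appendix A contains a tail estimate for the exact bridge.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the supremum norm, and $P_t=e^{t\Delta/2}$ for the heat semigroup. The Brownian bridge from $u$ to $v$ on $[0,T]$ has law $\mathbb Q$. Unless stated otherwise, $\mathbb E$ and the $L^q$ norms $\|\cdot\|_q$ refer to $\mathbb Q$. We set $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$ and $\mathrm{KL}(\mu\,|\,\nu)=\int\log(d\mu/d\nu)\,d\mu$. Constants $C$ may depend on $b,d,T,u,v$, but not on $N$ or on the parameters $q,R,m$ below.

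### 2.1 The truncated path

Let $\phi_{0,0}(t)=T^{-1/2}\min(t,T-t)^+$ and $\phi_{i,j}(t)=2^{-i/2}\phi_{0,0}(2^it-jT)$. The truncation of $X$ at level $N$ is
$$X^N_t=u+\frac tT(v-u)+\sum_{i=0}^N\sum_{j=0}^{2^i-1}\xi_{i,j}\,\phi_{i,j}(t),\qquad \xi_{i,j}\in\mathbb R^d .$$
Put $n=2^{N+1}$, $h=T/n$, $t_k=kh$, $I_k=[t_k,t_{k+1}]$, $x_k=X_{t_k}$ and $\delta_k=x_{k+1}-x_k$. For $t\in I_k$ let $\vartheta_t=(t-t_k)/h$, so that $X^N_t=x_k+\vartheta_t\delta_k$.

Under $\mathbb Q$, the vector $\xi^N$ of retained coefficients is standard normal in dimension $M=d(n-1)$, and
$$\int_0^T|\dot X^N_t|^2dt=\frac1h\sum_k|\delta_k|^2=|\xi^N|^2+\frac{|v-u|^2}{T}.\tag{3}$$
The *fill-in* $Y=X-X^N$ is independent of $\mathcal F_N=\sigma(\xi^N)$. Its restrictions to the intervals $I_k$ are independent Brownian bridges from $0$ to $0$. By convergence of the dyadic quadratic variation, every continuous matrix-valued function $G$ satisfies
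$$\sum_k\delta_k\cdot G(x_k)\delta_k\to\int_0^T\operatorname{tr}G(X_t)\,dt\quad\text{a.s.}\tag{4}$$
The same holds with $G$ evaluated at the midpoints $(x_k+x_{k+1})/2$.

### 2.2 Integrals against the Brownian bridge

We use three standard facts. First, Burkholder's inequality gives, for martingale differences $G_0,\dots,G_{n-1}$ and $q\ge2$,
$$\Big\|\sum_kG_k\Big\|_q\le q\sqrt n\,\max_k\|G_k\|_q.\tag{5}$$
Second, if $F$ belongs to the sum of the Wiener chaoses of order at most two, hypercontractivity (Janson 1997, Chapter 5) and Hölder's inequality give
$$\|F\|_4\le3\|F\|_2,\qquad \|F\|_1\ge\|F\|_2/9.\tag{6}$$
Third, if $\|G\|_q\le\sigma\sqrt q$ for all $q\ge2$, then, with a universal $C$,
$$\mathbb Ee^{|G|}\le Ce^{C\sigma^2},\qquad\log\mathbb Ee^{G-\mathbb EG}\le C\sigma^2.\tag{7}$$
The last inequality also holds if $\|G\|_q\le\sigma q$ for all $q\ge2$ and $\sigma$ is below a universal constant (Vershynin 2018, Sections 2.5 and 2.7).

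**Lemma 2.1.** *Let $H$ be progressively measurable, $q\ge2$ and $L\ge0$.*

*(a) For every interval $I\subset[0,T]$, $\ \|\int_IH\cdot dX\|_q\le C\sqrt{q|I|}\,\sup_{t\in I}\|H_t\|_{2q}$. If $u=v$, then $C$ depends only on $d$.*

*(b) If $|H|\le L$, then $\mathbb E\exp|\int_0^TH\cdot dX|\le C\exp(CL^2T+L|v-u|)$, with $C$ depending only on $d$.*

*(c) If $Lh\le1/4$, then $\mathbb E\exp(L\sum_k|\delta_k|^2)\le\exp(2dLT+|v-u|^2/(4T))$.*

*(d) If $g$ is a $C^1$ vector field and $Dg$ grows at most exponentially, then*
$$\mathbb E\Big[\int_{I_k}g(X_t)\cdot dX_t\,\Big|\,\mathcal F_N\Big]=\int_{I_k}\mathbb E\big[g(X_t)\cdot\dot X^N_t-\vartheta_t\operatorname{div}g(X_t)\,\big|\,\mathcal F_N\big]\,dt .$$

*Proof.* Under $\mathbb Q$, the process $X$ is a Brownian motion with drift $(v-X_t)/(T-t)$. This drift is Gaussian, and its $L^{2q}$ norm is at most $|v-u|/T+C\sqrt{q/(T-t)}$. We apply Hölder's inequality to the drift part. To the martingale part we apply the Burkholder–Davis–Gundy inequality, whose constant is $O(\sqrt q)$. This gives (a).

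For (b), subtract the mean of $X$ and use (a) and (7). Part (c) follows from (3) and the moment generating function of the chi-squared distribution.

Given $\mathcal F_N$, the process $X$ on $I_k$ is a Brownian motion with drift
$$\frac{x_{k+1}-X_t}{t_{k+1}-t}=\dot X^N_t-\frac{Y_t}{t_{k+1}-t}.\tag{8}$$
Each coordinate of $Y_t$ has variance $\vartheta_t(t_{k+1}-t)$, so Gaussian integration by parts gives (d). ∎

## 3 Faber–Schauder expansion for non-conservative drifts

For $b\in C^1$, the law of the solution of (1), restricted to the event of no explosion up to time $T$, has density $Z$ with respect to Wiener measure (McKean 1969, Section 3.7). Conditioning on the endpoint leads to the following definition.

**Definition 3.1.** Let $c=\mathbb EZ$ and $c_N=\mathbb EZ^N$. When these numbers are finite, the diffusion bridge and its truncation are
$$d\mathbb P=\frac Zc\,d\mathbb Q,\qquad d\mathbb P_N=\frac{Z^N}{c_N}\,d\mathbb Q .$$

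Under $\mathbb P_N$ the fill-in is still Brownian and independent of $\xi^N$.

**Assumption 3.2.** The drift $b$ is $C^1$. There are a $C^1$ vector field $a$ and constants $K>0$ and $\gamma\in[0,2)$ such that $b-a$ is a gradient and, for all $x$,
$$x\cdot a(x)\le K(1+|x|^2),\qquad|Da(x)|\le K(1+|x|)^\gamma,$$
$$|b(x)|^2+\operatorname{div}b(x)\ge|a(x)|^2-K(1+|x|)^\gamma .$$

**Theorem 3.3.** *Under Assumption 3.2, the constants $c$ and $c_N$ are finite for all $T,u,v,N$, and the following hold as $N\to\infty$.*

*(i) $\|\mathbb P_N-\mathbb P\|_{TV}\to0$.*

*(ii) If also $|Db(x)|\le Ke^{K|x|}$, then*
$$\frac{\|\mathbb P_N-\mathbb P\|_{TV}}{\sqrt h}\to\frac1{2\sqrt\pi}\,\mathbb E_{\mathbb P}\Big[\Big(\int_0^T|J(X_t)|^2dt\Big)^{1/2}\Big],\qquad\frac{\mathrm{KL}(\mathbb P_N\,|\,\mathbb P)}h\to\frac14\,\mathbb E_{\mathbb P}\int_0^T|J(X_t)|^2dt .$$
*Both limits are finite. They vanish if and only if $b$ is conservative.*

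Part (ii) is proved in Section 4. Part (i) uses the uniform bounds of Proposition 3.4 below.

*Proof of (i).* Since $Db$ is uniformly continuous on bounded sets, almost surely
$$\int_0^Tb(X^N)\cdot\dot X^Ndt=\sum_kb(x_k)\cdot\delta_k+\frac12\sum_k\delta_k\cdot Db(x_k)\delta_k+o(1)\sum_k|\delta_k|^2 .$$
By (4), the right side tends in probability to $\int b(X)\cdot dX+\frac12\int\operatorname{div}b(X)\,dt$. Hence $Z^N\to Z$ in probability. Proposition 3.4 shows that $c$ and $c_N$ are finite and that $(Z^N)$ is uniformly integrable. Thus $Z^N\to Z$ in $L^1(\mathbb Q)$ and $c_N\to c>0$, which proves the claim. ∎

**Proposition 3.4.** *Let Assumption 3.2 hold, and put $L_R=1+\sup_{|x|\le R}(|b(x)|+|Db(x)|)$. There is $\kappa>0$ such that, for all $N$, all $R\ge1$ and $U\in\{Z,Z^N\}$,*
$$\mathbb E\big[U^2;\,|X|_\infty\le R\big]\le\exp(CRL_R^2),\tag{9}$$
$$\mathbb E\big[U\exp(\kappa|X|_\infty^2)\big]\le C.\tag{10}$$

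*Proof. Step 1: the local bound.* On $\{|X|_\infty\le R\}$ we have $|V(X^N_t)|\le CL_R^2$ and
$$\Big|\int_0^Tb(X^N)\cdot\dot X^Ndt-\sum_kb(x_k)\cdot\delta_k\Big|\le\frac{L_R}2\sum_k|\delta_k|^2.\tag{11}$$
On this event we may replace $b$ by $b\mathbf 1_{\{|x|\le R\}}$ in the Itô integral and in the Riemann sum. Lemma 2.1(b) then gives (9) for $Z$. If $L_Rh\le1/8$, Lemma 2.1(b), (c) and the Cauchy–Schwarz inequality give it for $Z^N$. Otherwise $n\le8TL_R$, and the line integral is at most $2nRL_R\le16TRL_R^2$. This proves (9).

*Step 2: reduction to $b=a$.* Write $b-a=\nabla B$, and use a subscript $a$ for quantities built from $a$. By Itô's formula,
$$Z=Z_a\exp\Big(B(v)-B(u)-\int_0^T(V-V_a)(X_t)\,dt\Big).$$
The same identity relates $Z^N$ to $Z_a^N$, with $X^N$ in place of $X$. We have $V-V_a\ge-C(1+|x|)^\gamma$ with $\gamma<2$. After decreasing $\kappa$, it therefore suffices to prove (10) when $b=a$. For $U=Z$ this is Lemma A.1.

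For $U=Z^N$, define
$$\rho=1+|X^N|_\infty,\qquad S=\int_0^T|\dot X^N_t-a(X^N_t)|^2dt,\qquad E=\{S\le24\,dn\log(1+\rho)\}.$$
The function $f(x)=(1+|x|^2)^{1/2}$ satisfies $\frac d{dt}f(X^N)\le Kf(X^N)+|\dot X^N-a(X^N)|$. Gronwall's lemma gives the first of the inequalities
$$\rho^2\le C(1+S),\qquad|\xi^N|^2\le2S+C\rho^6.\tag{12}$$
The second follows from (3) and $|a(x)|\le C(1+|x|)^3$.

*Step 3: polygons in $E$.* Put $e_t=a(X_t)-a(X^N_t)$. By Lemma 2.1(d), the difference $\log Z^N-\mathbb E[\log Z\,|\,\mathcal F_N]$ is the conditional expectation of
$$\int_0^T\Big(-e_t\cdot\big(\dot X^N_t-a(X^N_t)\big)+\tfrac12|e_t|^2+\vartheta_t\operatorname{div}a(X_t)-\tfrac12\operatorname{div}a(X^N_t)\Big)dt .$$
Since $|e_t|\le K(\rho+|Y_t|)^\gamma|Y_t|$, we have $\mathbb E[|e_t|^2|\mathcal F_N]\le Ch\rho^{2\gamma}$. The divergence terms contribute at most $C\rho^\gamma$. Using $\rho^\gamma\le C(1+S)$, we obtain
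$$\log Z^N-\mathbb E[\log Z\,|\,\mathcal F_N]\le C\big(\rho^\gamma\sqrt{hS}+h\rho^{2\gamma}+\rho^\gamma\big)\le C\rho^\gamma(1+hS).$$
On $E$, the right side is at most $C\rho^\gamma\log(1+\rho)\le\kappa\rho^2+C_\kappa$, for any $\kappa>0$. Jensen's inequality now gives $Z^N\le e^{C_\kappa+\kappa\rho^2}\,\mathbb E[Z|\mathcal F_N]$ on $E$. Since $\rho\le1+|X|_\infty$, Lemma A.1 shows that, for small $\kappa$,
$$\mathbb E\big[Z^Ne^{\kappa\rho^2};E\big]\le C\,\mathbb E\big[Ze^{2\kappa\rho^2}\big]\le C .$$

*Step 4: polygons outside $E$.* By (3),
$$Z^Ne^{-|\xi^N|^2/2}=\exp\Big(\frac{|v-u|^2}{2T}-\frac S2-\frac12\int_0^T\operatorname{div}a(X^N_t)\,dt\Big).$$
For small $\kappa$, (12) and $\gamma<2$ imply $Z^Ne^{\kappa\rho^2-|\xi^N|^2/2}\le Ce^{-3S/8}$. Let $j\ge1$ be an integer. On $E^c\cap\{j\le\rho<j+1\}$, the definition of $E$ and (12) give
$$e^{-S/4}\le(1+j)^{-6dn},\qquad e^{-S/8}\le C\exp\Big(-\frac{|\xi^N|^2}{16(1+j)^6}\Big).$$
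We integrate against $(2\pi)^{-M/2}d\xi^N$, and use $M\le dn$, $8\le(1+j)^3$ and $n\ge2$. The result is
$$\mathbb E\big[Z^Ne^{\kappa\rho^2};E^c,\ j\le\rho<j+1\big]\le C(1+j)^{-6dn}\big(8(1+j)^6\big)^{M/2}\le C(1+j)^{-3}.$$
Summing over $j$ and adding Step 3 gives $\mathbb E[Z^Ne^{\kappa\rho^2}]\le C$.

Finally, $|X|_\infty\le\rho+|Y|_\infty$. The variable $|Y|_\infty$ is independent of $\mathcal F_N$. It has Gaussian tails uniformly in $N$, because $|Y|_\infty\le2|X|_\infty$. So (10) holds with a smaller $\kappa$. ∎

We next check that Definition 3.1 selects the natural version of the conditional law, and examine the scope of Assumption 3.2.

**Remark 3.5.** The unnormalised measure $Z\,d\mathbb Q$ depends weakly continuously on the endpoint. Consequently, for every $v$, the measure $\mathbb P$ is the weak limit of the laws of (1) conditioned on $|X_T-v|<\varepsilon$.

*Proof.* Realise the Brownian bridge ending at $y$ as $X_t+t(y-v)/T$. The value of $Z$ on this path is continuous in $y$ in probability. For $U=Z$, the bounds (9) and (10) are locally uniform in $y$. Hence the continuity holds in $L^1$. ∎

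**Remark 3.6.** Assumption 3.2 holds in each of the following cases.

(a) The drift is conservative and $|b|^2+\operatorname{div}b$ is bounded below. Take $a=0$. Thus Theorem 3.3 contains Theorem 3.5 of BGMS, without its martingale hypothesis.

(b) The drift is $C^1$ and globally Lipschitz. Take $a=b$ and $\gamma=0$.

(c) The drift is a quadratic polynomial whose quadratic part is orthogonal to $x$, as in the Lorenz 63 and Lorenz 96 models. Take $a=b$ and $\gamma=1$.

(d) The drift is the FitzHugh–Nagumo field $b(y,z)=(y-y^3-z,\ y-z)$. Take $a=(0,2y)$, and note that $|b|^2\ge y^6/2$ and $\operatorname{div}b=-3y^2$.

Part (ii) of the theorem applies in cases (b)–(d) with no further condition.

**Example 3.7 (the exponent is sharp).** For $y\in\mathbb R^2$ let $y^\perp=(-y_2,y_1)$. On $\mathbb R^2\times\mathbb R$, consider
$$b(y,z)=\big(y^\perp,\,-|y|^2z\big),\qquad u=v=0,\qquad T>4 .$$
Here $|b|^2+\operatorname{div}b=|y|^4z^2\ge0$. Also $x\cdot b(x)\le0$, so the diffusion does not explode and the Girsanov exponential is a martingale. All hypotheses of BGMS other than the gradient structure are therefore met. Assumption 3.2 holds with $a=b$ if $\gamma=2$ is allowed, and $c<\infty$ by Lemma A.1. Yet $c_N=\infty$ for every $N\ge1$.

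*Proof.* Let $\ell$ traverse the boundary of $[0,1]^2$ anticlockwise, at constant speed, in time $T$, starting from $0$. Since $n$ is a multiple of $4$, the path $(r\ell,0)$ is a polygon on the grid for each $r\ge1$. At a polygon $(y,z)$,
$$\log Z^N-\tfrac12|\xi^N|^2=\int_0^T\Big(y^\perp\cdot\dot y-\tfrac12|\dot y|^2-\tfrac12\dot z^2-|y|^2z\dot z-\tfrac12|y|^4z^2\Big)dt .$$
At $(r\ell,0)$ this equals $r^2(2-8/T)$. Moving $\xi^N$ by at most $r^{-2}$ changes it by an amount bounded uniformly in $r$. Hence $c_N\ge C_N^{-1}r^{-2M}\exp(r^2(2-8/T))$, where $C_N$ does not depend on $r$. Now let $r\to\infty$. ∎

## 4 The rate of convergence

Throughout this section the hypotheses of Theorem 3.3(ii) are in force.

### 4.1 The Lévy area term

Let $J_k=J((x_k+x_{k+1})/2)$ and
$$\lambda_k=\int_{I_k}J_k(X_t-x_k)\cdot dX_t,\qquad\Lambda_N=\sum_k\lambda_k,$$
where the entries of $J_k$ are taken outside the Itô integral. Substituting $X_t-x_k=\vartheta_t\delta_k+Y_t$ and integrating by parts gives
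$$\lambda_k=-\frac2h\,J_k\delta_k\cdot\int_{I_k}Y_t\,dt+\int_{I_k}J_kY_t\cdot dY_t.\tag{13}$$
Given $\mathcal F_N$, the $\lambda_k$ are independent and centred. The two terms in (13) lie in the first and second chaos of $Y|_{I_k}$, and their conditional variances are
$$\frac h3|J_k\delta_k|^2\qquad\text{and}\qquad\frac{h^2}6|J_k|^2.\tag{14}$$
The first value holds because each coordinate of $\int_{I_k}Y\,dt$ has variance $h^3/12$. To find the second, hold $J_k$ fixed and let $\delta_k\sim N(0,hI)$. The Itô isometry then gives the total variance $h^2|J_k|^2/2$, of which the first term contributes $h^2|J_k|^2/3$.

**Lemma 4.1.** *Let $\Sigma=(\frac12\int_0^T|J(X_t)|^2dt)^{1/2}$. Almost surely,*
$$h^{-1}\,\mathbb E[\Lambda_N^2\,|\,\mathcal F_N]\to\Sigma^2,\qquad h^{-1/2}\,\mathbb E\big[|\Lambda_N|\,\big|\,\mathcal F_N\big]\to\sqrt{2/\pi}\;\Sigma .$$

*Proof.* The first limit follows from (14) and (4). The largest conditional variance of the summands $h^{-1/2}\lambda_k$ tends to zero. By (6), so does the sum of their conditional fourth moments. Lyapunov's theorem shows that the conditional law of $h^{-1/2}\Lambda_N$ tends to $N(0,\Sigma^2)$. Its second moments are bounded, so its first absolute moments converge. ∎

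### 4.2 The remainder

For a $C^1$ vector field $g$, write $\int g(X)\circ dX=\int g(X)\cdot dX+\frac12\int\operatorname{div}g(X)\,dt$. Let $\lambda_k(g)$ be $\lambda_k$ with $g$ in place of $b$. For a continuous function $f$, set
$$\mathcal W_k(g)=\int_{I_k}g(X)\circ dX-\int_{I_k}g(X^N)\cdot\dot X^Ndt,\qquad\mathcal T_k(f)=\int_{I_k}\big(f(X)-f(X^N)\big)dt .$$
Then
$$\log Z-\log Z^N=\Lambda_N+\mathcal R_N,\qquad\mathcal R_N=\sum_k\big(\mathcal W_k(b)-\lambda_k(b)\big)-\sum_k\mathcal T_k(V).\tag{15}$$

The function $V$ is only continuous. We handle it through the smoothing of the heat semigroup, as is done for the Euler scheme with irregular drift (Dareiotis and Gerencsér 2020).

**Lemma 4.2.** *Let $g\in C^1$ and $f\in C^0$ have compact support. For $q\ge2$, and with $C$ independent of $f$ and $g$,*
$$\Big\|\sum_k\big(\mathcal W_k(g)-\lambda_k(g)\big)\Big\|_q\le Cq^3\min\big\{\sqrt h\,|Dg|_\infty,\ h|D^2g|_\infty\big\},$$
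$$\Big\|\sum_k\mathcal T_k(f)\Big\|_q\le Cq^3\min\big\{\sqrt h\,|f|_\infty,\ h|\nabla f|_\infty+h|D^2f|_\infty\big\}.$$
*The second entry of each minimum is read as $\infty$ if the function is not $C^2$.*

*Proof. Step 1: removing the conditioning.* Time reversal exchanges $u$ and $v$ and reverses the order of the cells. It preserves the terms $\mathcal T_k$ and changes the sign of $\mathcal W_k$ and $\lambda_k$, since the integral $\int g\circ dX$ is the limit of polygonal line integrals. It is thus enough to bound the sums over $k<n/2$. On $[0,T/2]$, the measure $\mathbb Q$ has a bounded density with respect to Wiener measure. In the rest of this proof we therefore work under Wiener measure.

*Step 2: the line integrals.* Condition on the path up to $t_k$. The first integral in $\mathcal W_k(g)$ has mean $\frac12\int_0^hP_r\operatorname{div}g(x_k)\,dr$. The second equals $\int_0^1g(x_k+s\delta_k)\cdot\delta_k\,ds$. By Gaussian integration by parts, its mean is $h\int_0^1s\,P_{s^2h}\operatorname{div}g(x_k)\,ds$. The substitution $r=s^2h$ shows that the two means agree. Since $\lambda_k(g)$ is centred by (13), the variables $\mathcal W_k(g)-\lambda_k(g)$ are martingale differences.

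The functional $\mathcal W_k$ vanishes on gradients. On a field $x\mapsto A(x-x_k)$ with $A$ antisymmetric, it equals $\int_{I_k}A(X_t-x_k)\cdot dX_t$. Let $\tilde g(x)=g(x)-g(x_k)-Dg(x_k)(x-x_k)$, and let $A_k$ be the antisymmetric part of $Dg(x_k)-Dg((x_k+x_{k+1})/2)$. Then
$$\mathcal W_k(g)-\lambda_k(g)=\mathcal W_k(\tilde g)+\int_{I_k}A_k(X_t-x_k)\cdot dX_t .$$
With $\eta=\min\{|Dg|_\infty,\sqrt h|D^2g|_\infty\}$, we have
$$|Dg(x)-Dg(x_k)|\le2\eta\big(1+|x-x_k|/\sqrt h\big).$$
This bounds $A_k$, $D\tilde g(x)$ and $|\tilde g(x)|/|x-x_k|$. Gaussian moments and the Burkholder–Davis–Gundy inequality give $\|\mathcal W_k(g)-\lambda_k(g)\|_q\le Cq^2h\eta$. The first claim follows from (5).

*Step 3: the time integrals.* Given the path up to $t_k$, the mean of $\mathcal T_k(f)$ is $h\Phi(x_k)$, where
$$\Phi=\int_0^1(P_{sh}-P_{s^2h})f\,ds .$$
If $f\in C^2$, then $\|\mathcal T_k(f)\|_q\le C\sqrt q\,h^{3/2}|\nabla f|_\infty$ and $|\Phi|\le Ch|D^2f|_\infty$. Applying (5) to $\mathcal T_k(f)-h\Phi(x_k)$ gives the bound of order $h$.

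Now assume only $|f|_\infty\le1$. Then $|\mathcal T_k(f)-h\Phi(x_k)|\le4h$, so these martingale differences sum to at most $Cq\sqrt h$ in $L^q$. It remains to bound $h\Psi$, where $\Psi=\sum_{k<n/2}\Phi(x_k)$. We have $|\Phi|\le2$. The heat kernel bounds $|\Delta P_tf|\le C/t$ and $|\nabla\Delta P_tf|\le Ct^{-3/2}$ give, for $j\ge1$,
$$|P_{jh}\Phi|\le C/j,\qquad|\nabla P_{jh}\Phi|\le Ch^{-1/2}j^{-3/2}.$$
By the first bound, the mean of $\Psi$ is at most $C\log n$ in absolute value. When $x_k$ is revealed, the conditional mean of $\Psi$ changes by
$$\sum_{0\le j<n/2-k}\big(P_{jh}\Phi(x_k)-P_hP_{jh}\Phi(x_{k-1})\big).$$
By the second bound, this is at most $C(1+|\delta_{k-1}|/\sqrt h)$ in absolute value. So (5) gives $\|h\Psi\|_q\le Cq^2\sqrt h$. ∎

### 4.3 Estimates under the weighted measures

For random variables $F_N$ and numbers $r_N>0$, we write $F_N=\mathcal O(r_N)$ if there is a constant $C$ such that
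$$\big\|F_N\mathbf 1_{\{|X|_\infty\le R\}}\big\|_q\le Cq^Ce^{CR}\,r_N\qquad\text{for all }N,\ q\ge2,\ R\ge1 .$$
By Hölder's inequality, such bounds may be added and multiplied.

**Lemma 4.3.** *Both $\Lambda_N$ and $\mathcal R_N$ are $\mathcal O(\sqrt h)$, and $\mathcal R_N/\sqrt h\to0$ in probability. If $b\in C^3$ and its derivatives up to order three grow at most exponentially, then $\mathcal R_N=\mathcal O(h)$.*

*Proof.* Let $\chi_R$ be a smooth function equal to $1$ for $|x|\le R+1$ and to $0$ for $|x|\ge R+2$, with derivatives bounded uniformly in $R$. On $\{|X|_\infty\le R\}$, we may replace $b$ by $\chi_Rb$ and $V$ by $\chi_RV$ in the formulas for $\Lambda_N$ and $\mathcal R_N$. Lemma 4.2 then gives both $\mathcal O$-bounds on $\mathcal R_N$. Lemma 2.1(a) gives $\|\lambda_k(\chi_Rb)\|_q\le Cqe^{CR}h$. These variables are independent and centred given $\mathcal F_N$, so (5) bounds $\Lambda_N$.

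Fix $R$ and $\varepsilon>0$. Write $\chi_Rb=g_1+g_2$ and $\chi_RV=f_1+f_2$, with $g_1,f_1\in C_c^\infty$ and $|Dg_2|_\infty+|f_2|_\infty\le\varepsilon$. By linearity and Lemma 4.2,
$$\limsup_Nh^{-1/2}\big\|\mathcal R_N\mathbf 1_{\{|X|_\infty\le R\}}\big\|_2\le C\varepsilon .$$
Since $\varepsilon$ and $R$ are arbitrary, $\mathcal R_N/\sqrt h\to0$ in probability. ∎

**Lemma 4.4.** *(a) If $F_N=\mathcal O(r_N)$, then $\mathbb E[(Z+Z^N)|F_N|]\le Cr_N$.*

*(b) If $F_N\to F$ in probability and $\sup_N\mathbb E[Z^NF_N^2]<\infty$, then $\mathbb E[Z^NF_N]\to\mathbb E[ZF]$, and this limit is finite.*

*Proof.* (a) Let $U\in\{Z,Z^N\}$, and let $E_R=\{R-1\le|X|_\infty<R\}$ for integers $R\ge1$. By Hölder's inequality,
$$\mathbb E[U|F_N|;E_R]\le\mathbb E[U;E_R]^{1-2/q}\;\mathbb E[U^2;E_R]^{1/q}\;\|F_N\mathbf 1_{E_R}\|_q .$$
Take $q=4RL_R^2$, so that $4\le q\le Ce^{CR}$. By (10) and (9), the three factors are at most $Ce^{-\kappa(R-1)^2/2}$, $C$ and $Ce^{CR}r_N$. Their product is summable in $R$.

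(b) For uniformly bounded $F_N$, the claim follows from $Z^N\to Z$ in $L^1$. In general, $\mathbb E[ZF^2]<\infty$ by Fatou's lemma. Truncating $F_N$ and $F$ at a level $L$ therefore changes both expectations by at most $C/L$. ∎

### 4.4 Proof of Theorem 3.3(ii)

Apply the inequality $|e^x-1-x|\le\frac12(1+e^x)x^2$ with $x=\Lambda_N+\mathcal R_N$. By (15) and Lemmas 4.3 and 4.4(a),
$$\varepsilon_N:=\mathbb E\big|Z-Z^N(1+\Lambda_N)\big|\le Ch+\mathbb E\big[Z^N|\mathcal R_N|\big].\tag{16}$$
The same lemmas give $\mathbb E[Z^N(\Lambda_N^4+\mathcal R_N^4)]\le Ch^2$. Lemma 4.4(b) therefore applies to $\mathcal R_N^2/h$. By Jensen's inequality, it also applies to the two conditional expectations in Lemma 4.1. Since $Z^N$ is $\mathcal F_N$-measurable, we obtain
$$\frac{\mathbb E[Z^N\mathcal R_N^2]}h\to0,\qquad\frac{\mathbb E[Z^N\Lambda_N^2]}h\to\mathbb E[Z\Sigma^2],\qquad\frac{\mathbb E[Z^N|\Lambda_N|]}{\sqrt h}\to\sqrt{\frac2\pi}\;\mathbb E[Z\Sigma].\tag{17}$$
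In particular $\varepsilon_N=o(\sqrt h)$. As $\mathbb E[Z^N\Lambda_N]=0$, we also have $|c-c_N|\le\varepsilon_N$. Hence
$$\|\mathbb P_N-\mathbb P\|_{TV}=\frac12\,\mathbb E\Big|\frac Zc-\frac{Z^N}{c_N}\Big|=\frac1{2c}\,\mathbb E\big[Z^N|\Lambda_N|\big]+O(\varepsilon_N),$$
and (17) gives the first limit.

Next let $F_N=\log(d\mathbb P/d\mathbb P_N)=\Lambda_N+\mathcal R_N+\log(c_N/c)$, which is $\mathcal O(\sqrt h)$. The inequality $|e^x-1-x-x^2/2|\le(1+e^x)|x|^3/6$ and Lemma 4.4(a) give
$$\mathrm{KL}(\mathbb P_N\,|\,\mathbb P)=\mathbb E_{\mathbb P_N}\big[e^{F_N}-1-F_N\big]=\tfrac12\,\mathbb E_{\mathbb P_N}F_N^2+O(h^{3/2}).$$
By (17) and $\log(c_N/c)=o(\sqrt h)$, this equals $\frac h2\mathbb E_{\mathbb P}\Sigma^2+o(h)$, which is the second limit.

Finally, $\mathbb P$ is equivalent to $\mathbb Q$, and the Brownian bridge visits each non-empty open set with positive probability. So the limits vanish only if $J\equiv0$. ∎

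## 5 Changing the basis or the fill-in

### 5.1 A lower bound for every basis

Let $\mathcal P_m$ be the set of probability measures whose density with respect to $\mathbb Q$ is a function of $m$ variables $\int_0^Tg_i(t)\cdot dX_t$, where $g_1,\dots,g_m\in L^2([0,T];\mathbb R^d)$ are arbitrary. This set contains every truncation to $m$ terms in an orthonormal basis of the Cameron–Martin space, whatever density is given to the retained coefficients. Upper bounds for classes of this kind are developed by Zahm et al. (2022) and Baptista et al. (2026). The lower bound below follows the idea of Dickinson (2007), who showed that $m$ Gaussian functionals cannot approximate a Lévy area in $L^2$ to an order better than $m^{-1/2}$.

**Theorem 5.1.** *Let the hypotheses of Theorem 3.3(ii) hold, with $J\not\equiv0$. Then, for all $m\ge1$,*
$$C^{-1}m^{-1/2}\le\inf_{\mu\in\mathcal P_m}\|\mu-\mathbb P\|_{TV}\le Cm^{-1/2}.$$

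*Proof.* The upper bound follows from Theorem 3.3, since $\mathbb P_N\in\mathcal P_M$.

For the lower bound, let $\mu\in\mathcal P_m$ have density $f$, and fix $N$. Let $\mathcal H$ be the Gaussian Hilbert space generated by $Y$. Each of the $m$ functionals is the sum of an $\mathcal F_N$-measurable variable and an element of $\mathcal H$. Let $\Pi$ be the projection onto the orthogonal complement of these $m$ elements. Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal F_N$ and the functionals.

Given $\mathcal F_N$, the second-chaos part of $\Lambda_N$ is represented by a symmetric operator $A=\bigoplus_kA_k$ on $\mathcal H$. By (14), $2\|A_k\|_{HS}^2=h^2|J_k|^2/6$. Given $\mathcal G$, the variable $\Lambda_N$ still has degree at most two in the remaining Gaussian variables, and its second-chaos part is represented by $\Pi A\Pi$. Since $1-\Pi$ has rank at most $m$,
$$\operatorname{Var}(\Lambda_N|\mathcal G)\ge2\|\Pi A\Pi\|_{HS}^2\ge2\|A\|_{HS}^2-4m\|A\|_{op}^2\ge\frac{h^2}6\Big(\sum_k|J_k|^2-2m\max_k|J_k|^2\Big).$$
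The ratio $cf/Z^N$ is $\mathcal G$-measurable. By (16) and (6), the latter applied given $\mathcal G$,
$$\begin{aligned}2c\,\|\mu-\mathbb P\|_{TV}&\ge\mathbb E\big[Z^N\,|1+\Lambda_N-cf/Z^N|\big]-\varepsilon_N\\&\ge\frac{\sqrt h}{9\sqrt6}\;\mathbb E\Big[Z^N\Big(h\sum_k|J_k|^2-2mh\max_k|J_k|^2\Big)_+^{1/2}\Big]-\varepsilon_N .\end{aligned}$$
The last expression does not depend on $\mu$.

Choose $\eta>0$ such that $\int_0^T|J(X_t)|^2dt>2\eta\sup_t|J(X_t)|^2$ with positive probability. Let $N$ be the smallest level with $mh\le\eta$, so that $h>\eta/(2m)$ for large $m$. By Fatou's lemma, the last expectation has a positive lower limit as $m\to\infty$. Since $\varepsilon_N=o(\sqrt h)$, the lower bound holds for large $m$. The infimum is non-increasing in $m$, so it holds for all $m$. ∎

### 5.2 A rotated fill-in

Theorem 5.1 applies only when the discarded coordinates keep their Brownian law. We now change that law. Draw $X$ from $\mathbb P_N$ and set
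$$\widetilde X_t=x_k+e^{(t-t_k)J_k}\big(\vartheta_t\,e^{-hJ_k}\delta_k+Y_t\big),\qquad t\in I_k .$$
The matrices $e^{sJ_k}$ are rotations, and $\widetilde X$ agrees with $X$ on the grid. Denote the law of $\widetilde X$ by $\widetilde{\mathbb P}_N$. Rotations of the driving noise were used by Cruzeiro et al. (2004) to remove Lévy areas from the Milstein scheme.

**Theorem 5.2.** *Let Assumption 3.2 hold. Suppose that $b\in C^3$ and that its derivatives up to order three grow at most exponentially. Then*
$$\|\widetilde{\mathbb P}_N-\mathbb P\|_{TV}\le Ch .$$
*In particular, the laws of $\xi^N$ under $\mathbb P_N$ and under $\mathbb P$ differ by at most $Ch$ in total variation.*

*Proof.* Let $A$ be an antisymmetric matrix and $W$ a Brownian motion started at $0$. The process $O_s=e^{sA}W_s$ is a diffusion with drift $x\mapsto Ax$ and unit noise, and $O_h$ has the same law as $W_h$. Given $O_h=\delta$, it is distributed as $e^{sA}(\frac she^{-hA}\delta+\beta_s)$, where $\beta$ is a Brownian bridge from $0$ to $0$ on $[0,h]$.

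By the formulas of Girsanov and Bayes, the density of this law with respect to the Brownian bridge from $0$ to $\delta$ is
$$\exp\Big(\int_0^hAO_s\cdot dO_s-\frac12\int_0^h|AO_s|^2ds\Big).$$
No normalising factor appears, because the two endpoint densities agree. By Remark 3.5, applied to the linear drift, this identity holds for every $\delta$.

Applying it on each cell gives $d\widetilde{\mathbb P}_N/d\mathbb Q=\widetilde Z^N/c_N$, where
$$\widetilde Z^N=Z^N\exp\Big(\Lambda_N-\frac12\sum_k\int_{I_k}|J_k(X_t-x_k)|^2dt\Big).$$
The sum in the exponent is $\mathcal O(h)$. By (15) and Lemma 4.3, $\log Z-\log\widetilde Z^N=\mathcal O(h)$. By (16), $|c-c_N|\le\varepsilon_N\le Ch$. Since $(Z-\widetilde Z^N)^+\le Z\,|\log Z-\log\widetilde Z^N|$, Lemma 4.4(a) yields
$$\mathbb E|Z-\widetilde Z^N|=2\,\mathbb E(Z-\widetilde Z^N)^++c_N-c\le Ch .$$
This proves the first claim. The second follows because $X$ and $\widetilde X$ have the same coefficients $\xi^N$. ∎

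For conservative drifts, $\widetilde{\mathbb P}_N=\mathbb P_N$, and the order agrees with that of Voss (2012).

**Remark 5.3.** For $b\in C^2$, the energy $\psi=\frac12|\xi^N|^2-\log Z^N$ satisfies, after integration by parts,
$$\nabla_{\xi_{i,j}}\psi=\xi_{i,j}+\int_0^T\phi_{i,j}(t)\big(\nabla V(X^N_t)+2J(X^N_t)\dot X^N_t\big)\,dt .$$
The integral runs over the support of $\phi_{i,j}$, and one uniformly drawn time gives an unbiased estimate of it. The dependency graph and the subsampling technique of BGMS therefore carry over to non-conservative drifts.

## 6 Extensions

### 6.1 Measurable drifts

The failure in Example 3.7 is avoided by the partially averaged density $\overline Z^N=\exp\mathbb E[\log Z\,|\,\mathcal F_N]$. By (8), its logarithm is an explicit integral over time and one Gaussian vector, and it involves no derivative of $b$. The following argument is the one Predescu (2003) uses for Feynman–Kac weights.

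**Proposition 6.1.** *Let $b$ be Borel measurable with at most exponential growth, and suppose $c<\infty$. Then the probability measures proportional to $\overline Z^Nd\mathbb Q$ converge to $\mathbb P$ in total variation.*

*Proof.* By Lemma 2.1(a), $\log Z$ is integrable. The martingale convergence theorem gives $\overline Z^N\to Z$ almost surely. By Jensen's inequality $\overline Z^N\le\mathbb E[Z|\mathcal F_N]$, so the sequence is uniformly integrable and converges in $L^1$. ∎

### 6.2 Scaling for large $T$

So far we have not tracked the dependence on the horizon. For bounded drifts there is a non-asymptotic bound.

**Theorem 6.2.** *Suppose that $b\in C^3$ and that $b$ and its derivatives up to order three are bounded by $L$. There are $C,h_0>0$, depending only on $d$ and $L$, such that for all $T,u,v$ and all $N$ with $h\le h_0$,*
$$2\|\mathbb P_N-\mathbb P\|_{TV}^2\le\mathrm{KL}(\mathbb P_N\,|\,\mathbb P)\le Ch\,\Theta,\qquad\Theta=1+T+|v-u|^2/T .$$

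*Proof.* The first inequality is Pinsker's. In this proof, all constants depend only on $d$ and $L$. Put
$$D_k=\mathcal W_k(b)-\mathcal T_k(V),\qquad\mu_k=\mathbb E[D_k|\mathcal F_N],\qquad\nu_k=\log\mathbb E[e^{D_k}|\mathcal F_N].$$
By conditional independence, $\mathbb E[Z|\mathcal F_N]=Z^Ne^{\sum\nu_k}$, so that $c_N/c=\mathbb E_{\mathbb P}\,e^{-\sum\nu_k}$. Jensen's inequality gives
$$\mathrm{KL}(\mathbb P_N\,|\,\mathbb P)=\log\frac c{c_N}-\mathbb E_{\mathbb P_N}\sum_k\mu_k\le\mathbb E_{\mathbb P}\sum_k\nu_k-\mathbb E_{\mathbb P_N}\sum_k\mu_k.\tag{18}$$

*Step 1: the conditional mean.* Write $\tau(s)=hs(1-s)$ and $z_s=x_k+s\delta_k$. The functions $b$, $Db$ and $|b|^2$ have bounded second derivatives, so $P_{\tau(s)}$ changes each of them by $O(h)$. Lemma 2.1(d) gives
$$\mu_k=\int_0^1(P_{\tau(s)}b-b)(z_s)\cdot\delta_k\,ds-h\int_0^1\big(s-\tfrac12\big)\operatorname{div}b(z_s)\,ds+O(h^2).$$
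Expanding around $x_k$, we find $\mu_k=h\,w(x_k)\cdot\delta_k+O(h^2+h|\delta_k|^2)$, where
$$w=\frac1h\int_0^1(P_{\tau(s)}b-b)\,ds-\frac1{12}\nabla\operatorname{div}b,\qquad|w|\le C .$$

*Step 2: the fluctuation.* Put $e_t=b(X_t)-b(X^N_t)$. Integration by parts shows that, up to an $\mathcal F_N$-measurable term, $D_k$ equals
$$\int_{I_k}\Big(e_t\cdot\dot X^N_t-Y_t\cdot Db(X^N_t)\dot X^N_t-\tfrac12|b(X_t)|^2\Big)dt+\int_{I_k}e_t\cdot dY_t .$$
Given $\mathcal F_N$, the first integral has $L^q$ norm at most $C\sqrt q\,(\sqrt h|\delta_k|+h)$. The second has norm at most $Cqh$, by Lemma 2.1(a) applied to the bridge $Y|_{I_k}$. For small $h_0$, the Cauchy–Schwarz inequality and (7) give $0\le\nu_k-\mu_k\le C(h^2+h|\delta_k|^2)$.

*Step 3: summation.* Let $G=|\sum_kw(x_k)\cdot\delta_k|+\sum_k|\delta_k|^2$. By the first two steps, the right side of (18) is at most $Ch\,(T+\mathbb E_{\mathbb P}G+\mathbb E_{\mathbb P_N}G)$.

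Let $U\in\{Z,Z^N\}$. For small $h_0$, Lemma 2.1(b), (c), the bound (11) and Hölder's inequality give $\mathbb E\exp(|\log U|+G)\le e^{C\Theta}$. In particular $\mathbb EU\ge1/\mathbb E[U^{-1}]\ge e^{-C\Theta}$. By Jensen's inequality,
$$\frac{\mathbb E[UG]}{\mathbb EU}\le\log\frac{\mathbb E[Ue^G]}{\mathbb EU}\le C\Theta ,$$
which completes the proof. ∎

For $T\ge1$ and $|v-u|=O(T)$, a number of coefficients of order $T^2/\varepsilon^2$ thus gives accuracy $\varepsilon\le1$ in total variation. The linear dependence on $T$ in the entropy bound cannot be improved. Indeed, the drift $b(x,y,z)=(\sin z,\cos z,0)$ has $|J|^2\equiv\frac12$, so Theorem 3.3 gives $\mathrm{KL}(\mathbb P_N\,|\,\mathbb P)/h\to T/8$.

## 7 Conclusions

The Faber–Schauder truncation converges without a gradient structure, provided the non-conservative part of the drift obeys a growth condition whose exponent is sharp. Its leading error is determined by the curl of the drift. For smooth drifts this error lies in the fill-in, and a rotation applied after sampling removes it. The following questions are not settled here.

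(a) We have studied the target of the Zig-Zag sampler, not its mixing time. Efficient bounds for the Poisson rates arising from Remark 5.3 remain model-specific.

(b) Theorem 6.2 requires a bounded drift. A corresponding bound under Assumption 3.2 would be useful for dissipative models.

(c) State-dependent noise that cannot be reduced to (1) makes the bridge singular with respect to $\mathbb Q$, and calls for a different reference measure.

## Appendix A. Gaussian tails of the diffusion bridge

**Lemma A.1.** *Let $a\in C^1$ satisfy $x\cdot a(x)\le K(1+|x|^2)$. Then $\mathbb E[Z_a\exp(\kappa|X|_\infty^2)]\le C$ for some $\kappa>0$. The constants are locally uniform in $v$.*

*Proof.* Let $\mathsf P_x$ be the law of the diffusion with drift $a$ started at $x$. The function $f(x)=(1+|x|^2)^{1/2}$ satisfies $|\nabla f|\le1$ and $a\cdot\nabla f+\frac12\Delta f\le Kf+d/2$. By Itô's formula, Gronwall's lemma and the exponential martingale inequality, the diffusion does not explode, and for some $\kappa_0>0$,
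$$\mathsf P_u(|X|_\infty\ge R)\le Ce^{-\kappa_0R^2}.\tag{19}$$

Let $A$ be a Borel subset of the open unit ball around $v$, with Lebesgue measure $|A|$. We claim that
$$\mathsf P_x(X_t\in A)\le C|A|\qquad\text{for }t\le T,\ |x-v|\ge3.\tag{20}$$
Let $\sigma_1<\tau_1<\sigma_2<\cdots$ be the alternating hitting times of the spheres of radius $2$ and $3$ around $v$. If $X_t\in A$, then $\sigma_j\le t<\tau_j$ for some $j$. On each such interval, the process agrees with a diffusion whose drift is a fixed compactly supported $C^1$ field. For $s\le T$, the transition density of that diffusion is at most $Cs^{-d/2}\exp(-|z-y|^2/(Cs))$ (Friedman 1964, Chapter 1). This is bounded when $|z-y|\ge1$.

Since $a$ is bounded on the ball of radius $3$ around $v$, the exit time $\tau$ from that ball satisfies $\theta:=\sup_{|z-v|=2}\mathsf E_ze^{-\tau}<1$. The strong Markov property gives
$$\mathsf P_x(X_t\in A)\le C|A|\sum_{j\ge1}\mathsf P_x(\sigma_j\le T)\le C|A|\,e^T\sum_{j\ge1}\theta^{j-1},$$
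which is (20).

Now take $R\ge|u|+|v|+3$, and apply the strong Markov property when $|X|$ first reaches $R$. By (19) and (20),
$$\mathsf P_u(|X|_\infty>R,\ X_T\in A)\le Ce^{-\kappa_0R^2}|A| .$$
By Girsanov's theorem, the left side is $\int_Ap(y)G_R(y)\,dy$. Here $p$ is the $N(u,TI)$ density, and $G_R(y)$ is the expectation of $Z_a\mathbf 1_{\{|X|_\infty>R\}}$ under the Brownian bridge from $u$ to $y$. Hence $G_R(y)\le Ce^{-\kappa_0R^2}$ for almost every $y$ with $|y-v|<1$.

Realise these bridges as $X_t+t(y-v)/T$. Then $Z_a$ is continuous in $y$ in probability, and the set $\{|X|_\infty>R\}$ is open. By Fatou's lemma, $G_R$ is lower semicontinuous. The bound therefore holds for every $y$ with $|y-v|<1$. Together with Lemma 2.1(b) on the event $\{|X|_\infty\le|u|+|v|+3\}$, this proves the lemma for any $\kappa<\kappa_0$. ∎
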